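# SETS ON WHICH SUMMABLE CONVEX INTEGRANDS HAVE SUMMABLE MAJORANTS

Claude

*Autonomous unpublished manuscript*

**A convex integrand on $R^n$ which is summable at each point has a summable majorant on each bounded set. Rockafellar's continuity and compactness theorems for integral functionals rest on this fact. We determine, in every separable Banach space, the sets on which it remains true. We also find the exact nonintegral Hölder exponents for which pointwise summability makes an integral functional finite on functions from a cube into an infinite-dimensional separable space. An example in $c_0$ shows that, even for compact sets, the answer is not the one given by the theory of absolutely summing operators.**

Let $X$ be a real separable Banach space, with open unit ball $B$ and closed unit ball $\bar B$. Let $(T,\mathscr T,dt)$ be a $\sigma$-finite measure space. By a *convex integrand* we mean a jointly measurable function $f:T\times X\to R\cup\{+\infty\}$ such that each $f(t,\cdot)$ is convex and lower semicontinuous. We call $f$ *summable on* $U\subset X$ if $f(\cdot,x)$ is summable for each $x\in U$. Put

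$$I_f(u)=\int_T f(t,u(t))\,dt,\qquad \varphi(x)=\int_T f^+(t,x)\,dt. \tag{1.1}$$

Suppose that $X=R^n$ and that $f$ is summable on $X$. Rockafellar [15, proof of Theorem 2] encloses a ball in a polytope and bounds $f$ by its values at the vertices. It follows that for every bounded set $K$ there is a summable function $k$ such that, for almost every $t$,

$$|f(t,x)|\le k(t)\quad\text{for all }x\in K. \tag{1.2}$$

A hypothesis on constant functions thus yields the continuity of $I_f$ on $L^\infty$ and on spaces of continuous functions. It also yields the weak compactness of the level sets of $I_{f^*}$ [15, Corollaries 2A, 2B, 4A].

The range of validity of the conjugacy formula in [15, §4] was determined by Perkkiö [12]. Our subject is the range of validity of (1.2). Integral functionals on infinite-dimensional spaces have been studied extensively [2, 3, 16]. However, the continuity and compactness theorems known to us in that setting assume more than pointwise summability, for instance summability along all bounded measurable functions.

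Call a nonempty set $K\subset X$ *admissible* if (1.2) holds for every $T$ and every convex integrand which is summable on $X$. Then $I_f(u)$ is finite for every such $f$ and every measurable $u:T\to K$. Which sets are admissible?

For positively homogeneous integrands the question belongs to a classical theory [4, 13]. The answer (see Lemma 2) is that the number

$$c(K)=\sup\Big\{\sum_j\langle x_j,y_j\rangle\ \Big|\ x_j\in K,\ y_j\in X^*,\ \sum_j|\langle x,y_j\rangle|\le1\text{ on }B\Big\} \tag{1.3}$$

must be finite, the supremum being over finite families. This is the absolutely summing norm of the restriction map $X^*\to\ell^\infty(K)$. The Dvoretzky–Rogers theorem already excludes infinite-dimensional balls. The simplest sets with $c(K)<\infty$ are the subsets of

$$Z=\Big\{\sum_i\lambda_ix_i\ \Big|\ |\lambda_i|\le1\Big\},\qquad \sum_i\|x_i\|<\infty, \tag{1.4}$$

which are the relatively $1$-compact sets of Sinha and Karn [17]. Related questions about ranges of vector measures are treated in [14].

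Theorem 1 characterizes admissibility. The admissible sets lie between the subsets of the sets (1.4) and the relatively compact sets with $c(K)<\infty$. In Hilbert space they are the subsets of Hilbert–Schmidt ellipsoids. Among separable Fréchet spaces, Rockafellar's local estimate survives exactly in the nuclear ones. These two statements parallel the theorems of Sazonov and Minlos on random linear functionals.

In general neither linear condition gives the answer. In $L^1$ there are admissible sets contained in no set (1.4) (Corollary 1B). In every separable space containing $c_0$ there are compact sets with $c(K)<\infty$ which are not admissible (Theorem 3). The latter example, constructed in §4, shows that Grothendieck's theorem does not extend from sublinear to convex integrands, even on compact sets.

In §3 we determine how much of [15, Corollary 4A] survives for Hölder functions $u:[0,1]^d\to X$. The critical exponent is $d(1-1/q)$, where $q$ is the infimum of the cotypes of $X^*$.

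## 2. Basic results.

For an open convex set $D$ and a nonempty set $K\subset D$, define

$$m(K,D)=\sup\Big\{\sum_ja_j(x_j)\ \Big|\ x_j\in K,\ \sum_ja_j^+\le1\text{ on }D\Big\}. \tag{2.1}$$

The families are finite. Here and below, the letter $a$ denotes a continuous affine function.

Say that a finitely supported nonnegative measure $\nu$ *generates* a point $x$ if $x$ is the barycenter of a probability measure $p_x\le\nu$. In $R^n$, the sets so generated are the zonoid trimmed regions of Koshevoy and Mosler [10] and the metronoids of Huang and Slomka [7]. The latter authors study quantities close to the one in (b) below.

**LEMMA 1.** (a) *If $m(K,D)<\infty$ and $f$ is a convex integrand with $\varphi\le M<\infty$ on $D$, then*

$$\int_T\sup_{x\in K}f^+(t,x)\,dt\le m(K,D)\,M.$$

(b) *The number $m(K,D)$ is the infimum of all $\beta$ with the following property: for each finite $K_0\subset K$, some finitely supported measure on $D$ of mass at most $\beta$ generates every point of $K_0$.*

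*Proof.* (a) By lower semicontinuity, the supremum over $K$ equals the supremum over a countable dense subset. It is therefore measurable, and by monotone convergence it suffices to treat finitely many points $x_1,\dots,x_N$.

Partition $T$ into measurable sets $T_j$ on which the maximum is attained at $x_j$, and let $\varphi_j(x)=\int_{T_j}f^+(t,x)\,dt$. This convex function is bounded on $D$, so there is $a_j\le\varphi_j$ with $a_j(x_j)=\varphi_j(x_j)$. Since $\sum a_j^+\le\varphi\le M$ on $D$, we get $\sum\varphi_j(x_j)\le m(K,D)M$.

(b) If a measure $\nu$ on $D$ generates the points $x_j$ in (2.1), then

$$\sum_ja_j(x_j)=\sum_j\int a_j\,dp_{x_j}\le\int\sum_ja_j^+\,d\nu\le\nu(D).$$

Conversely, let $K_0=\{x_1,\dots,x_N\}$. For $\xi\in(X\times R)^N$, let $G(\xi)$ be the infimum of $\nu(D)$ over finitely supported measures $0\le p_j\le\nu$ on $D$ satisfying $\int(z,1)\,dp_j(z)=\xi_j$ for all $j$.

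The function $G$ is sublinear, with values in $[0,\infty]$. If $\xi_j=\lambda_j(z_j,1)$ with $\lambda_j>0$ and $z_j\in D$, then $G(\xi)\le\sum\lambda_j$. Thus $G$ is bounded near $\xi^0=((x_j,1))_j$. Consequently there is a continuous linear functional $\ell(\xi)=\sum\ell_j(\xi_j)$ with $\ell\le G$ and $\ell(\xi^0)=G(\xi^0)$.

Put $a_j(z)=\ell_j(z,1)$. Given $z\in D$, take $\nu=\delta_z$, and take $p_j=\delta_z$ if $a_j(z)>0$ and $p_j=0$ otherwise. This gives $\sum a_j^+(z)\le1$. Hence $G(\xi^0)=\sum a_j(x_j)\le m(K,D)$. ∎

The next lemma disposes of the homogeneous case.

**LEMMA 2.** (a) *If $c(K)<r$, then $m(K,rB)\le2$. Hence, if $c(K)<\infty$, (1.2) holds for every convex integrand summable on $X$ for which $\varphi$ is bounded on bounded sets. This includes all the positively homogeneous ones.*

(b) *If $c(K)=\infty$, there are sequences $x_j\in K$ and $y_j\in X^*$ such that $\sum|\langle x,y_j\rangle|<\infty$ for every $x\in X$, but $\sum|\langle x_j,y_j\rangle|=\infty$.*

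*Proof.* (a) Points of $K$ have norm at most $c(K)$, so $K\subset rB$. Let $a_j=y_j-s_j$ satisfy $\sum a_j^+\le1$ on $rB$, and put $\Lambda=\sup_{x\in B}\sum|\langle x,y_j\rangle|$. Summing the inequalities

$$r|\langle x,y_j\rangle|-s_j\le a_j^+(rx)+a_j^+(-rx)$$

gives $r\Lambda-\sum s_j\le2$. For $x_j\in K$ we therefore have

$$\sum a_j(x_j)\le c(K)\Lambda-\sum s_j\le2.$$

Lemma 1(a) now bounds $f$ above on $K$ and on $-K$. The inequality $f(t,x)\ge2f(t,0)-f(t,-x)$ bounds it below. If $f$ is positively homogeneous, then $\varphi$ is finite, sublinear and, by Fatou's lemma, lower semicontinuous. It is thus continuous and bounded on bounded sets.

(b) For each $i$, choose a finite family with $\sum|\langle x,y_j\rangle|\le2^{-i}$ on $B$ and $\sum\langle x_j,y_j\rangle\ge1$. Take all these families together. ∎

**THEOREM 1.** *The following conditions on a nonempty subset $K$ of a separable Banach space $X$ are equivalent.*

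(a) *$K$ is admissible.*

(b) *If $\sum_{j=1}^\infty a_j^+(x)<\infty$ for every $x\in X$, then $\sum a_j^+(x_j)<\infty$ for every sequence $x_j\in K$.*

(c) *For every $\varepsilon>0$, there are a finite set $F\subset X$ and a set $W\subset\varepsilon B$ such that $K\subset F+W$ and $m(W,\varepsilon B)<\infty$.*

(d) *For every $\varepsilon>0$, there are a finite set $F\subset X$, a finite measure $\mu$, and a linear operator $A:L^1(\mu)\to X^{**}$ with $\|A\|\le\varepsilon$, such that*

$$K\subset F+\{Ah\mid \|h\|_\infty\le1,\ \|h\|_1\le1\}. \tag{2.2}$$

(e) *The closure of $K$ is compact, and (1.2) holds for every convex integrand which is summable on an open set containing this closure.*

*Proof.* Trivially (e) implies (a). Taking $f(j,x)=a_j^+(x)$ and counting measure shows that (a) implies (b).

*(b) implies (c).* Applying (b) to $a_j=\pm2^{-j}y$ shows that each $y\in X^*$ is bounded on $K$. Hence $K$ is bounded.

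Fix $\varepsilon>0$ and an increasing sequence of finite-dimensional subspaces $E_i$ with dense union. We claim that for some $i$,

$$K\subset E_i+\varepsilon B\quad\text{and}\quad m(K,E_i+\varepsilon B)<\infty. \tag{2.3}$$

If (2.3) fails for $i$, there is a finite family of points $x_{ij}\in K$ and functions $a_{ij}$ such that

$$\sum_ja_{ij}(x_{ij})\ge1,\qquad \sum_ja_{ij}^+\le2^{-i}\ \text{ on }E_i+\tfrac{\varepsilon}{2}B. \tag{2.4}$$

When the inclusion in (2.3) holds, this follows from (2.1) by scaling. Otherwise, take $x\in K$ at distance at least $\varepsilon$ from $E_i$. Choose $y$ of norm one, vanishing on $E_i$, with $\langle x,y\rangle\ge\varepsilon$, and use the single function $2y/\varepsilon-1$.

Every point of $X$ belongs to $E_i+\frac\varepsilon2B$ for all large $i$. So if (2.4) held for every $i$, the combined family would contradict (b). This proves the claim.

Let $E=E_i$ satisfy (2.3), put $D=E+\varepsilon B$, and take $\beta>m(K,D)$. For each $z\in D$ choose $w(z)\in\varepsilon B$ with $z-w(z)\in E$. The points $x-w(x)$, $x\in K$, form a bounded subset of $E$. Hence there are a finite set $F\subset E$ and points $v(x)\in F$ such that $\|x-v(x)\|<2\varepsilon$. Let

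$$W=\{x-v(x)\mid x\in K\}.$$

Choose also a finite set $V\subset E\cap4\varepsilon B$ whose convex hull contains $E\cap3\varepsilon B$.

Given a finite $K_0\subset K$, take $\nu$ and $p_x$ from Lemma 1(b), with $\nu(D)\le\beta$. For $x\in K_0$, the point

$$x-v(x)-\int w\,dp_x$$

lies in $E\cap3\varepsilon B$. It is therefore the barycenter of a probability measure $p'_x$ on $V$. Write $w_\#$ for the image of a measure under $w$. Then $x-v(x)$ is the barycenter of

$$(w_\#p_x)*p'_x\le(w_\#\nu)*\sum_{z\in V}\delta_z.$$

The measure on the right is independent of $x$, is carried by $5\varepsilon B$, and has mass at most $\beta|V|$. Thus $m(W,5\varepsilon B)\le\beta|V|$. Since $\varepsilon$ was arbitrary, (c) follows.

*(c) implies (e).* Condition (c) makes $K$ totally bounded. Let $f$ be summable on an open set $U\supset\operatorname{cl}K$. The lower semicontinuous convex function $\varphi$ is finite on $U$, and hence continuous there by Baire's theorem. By compactness there is $\varepsilon>0$ such that $K+2\varepsilon B\subset U$ and $\varphi$ is bounded on $K+2\varepsilon B$.

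Take $F$ and $W$ as in (c), discarding each $v\in F$ for which $v+W$ misses $K$. For the remaining $v$ we have $v+\varepsilon B\subset K+2\varepsilon B$. By Lemma 1(a), the function

$$k_v(t)=\sup_{w\in W}f^+(t,v+w)+\sup_{w\in W}f^+(t,v-w)$$

is summable. Convexity gives $|f(t,v+w)|\le k_v(t)+2|f(t,v)|$ for $w\in W$. Summing these bounds over $F$ proves (1.2).

*(c) implies (d).* For each finite $W_0\subset W$, take measures $\nu$ and $p_w$ from Lemma 1(b), with a bound on the mass of $\nu$ independent of $W_0$. Regard them as Radon measures on the weak\* compact ball of radius $\varepsilon$ in $X^{**}$.

Pass to weak limits along an ultrafilter refining the order filter of the sets $W_0$. We obtain a finite measure $\mu$ and, for each $w\in W$, a probability measure $\bar p_w\le\mu$ with weak\* barycenter $w$. Define

$$\langle Ah,y\rangle=\int h(z)\langle z,y\rangle\,d\mu(z).$$

Then $\|A\|\le\varepsilon$ and $w=A(d\bar p_w/d\mu)$.

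*(d) implies (c).* Let $W$ be the intersection with $X$ of the set in braces in (2.2). Then $K\subset F+W$ and $W\subset2\varepsilon B$.

Suppose that $a_j=y_j-s_j$ and that $\sum a_j^+\le1$ on $2\varepsilon B$. Let $g_j\in L^\infty(\mu)$ represent the functional $h\mapsto\langle Ah,y_j\rangle$. For each set $J$ of indices and either fixed sign, we have almost everywhere

$$\sum_J(\pm g_j-s_j)\le\varepsilon\Big\|\sum_Jy_j\Big\|-\sum_Js_j\le1.$$

Thus $\sum_j(\pm g_j-s_j)^+\le1$ almost everywhere. For $w_j=Ah_j\in W$, with $h_j$ as in (2.2),

$$\begin{aligned}a_j(w_j)&\le\int|h_j|(|g_j|-s_j)\,d\mu-(1-\|h_j\|_1)s_j\\&\le\int\big[(g_j-s_j)^++(-g_j-s_j)^+\big]\,d\mu+a_j^+(0).\end{aligned}$$

Summation gives $m(W,2\varepsilon B)\le2\|\mu\|+1$. ∎

We shall use three immediate consequences of (1.3). The number $c(K)$ is unchanged on passing to the closed absolutely convex hull. It is countably subadditive under vector addition of sets. Finally, $c(\{x\})=\|x\|$.

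**COROLLARY 1A.** (a) *Suppose that $K\subset\sum_{i=1}^\infty K_i$, where each $K_i$ is finite-dimensional and $\sum c(K_i)<\infty$. Then $K$ is admissible. In particular, the sets (1.4) are admissible.*

(b) *If $X$ is a separable dual space, every admissible set lies in a set (1.4).*

(c) *If $X$ is a separable Hilbert space, $K$ is admissible if and only if it lies in the image of the closed unit ball under a Hilbert–Schmidt operator $S:\ell^2\to X$.*

*Proof.* (a) For large $N$ we have $c(\sum_{i>N}K_i)<\varepsilon/2$. The set $\sum_{i\le N}K_i$ is bounded and finite-dimensional. It is therefore covered by finitely many translates of a parallelotope $P$ with $c(P)<\varepsilon/2$. Thus $K\subset F+W$ with $F$ finite and $c(W)<\varepsilon$. Lemma 2(a) gives condition (c) of Theorem 1.

(b) There is a bounded projection of $X^{**}$ onto $X$, so we may take $A$ in (2.2) to be $X$-valued. Separable dual spaces have the Radon–Nikodym property [5]. Hence $Ah=\int hg\,d\mu$ for a Bochner integrable function $g$. Such a function can be written as $\sum\theta_ix_i$, with $\|\theta_i\|_1\le1$ and $\sum\|x_i\|<\infty$. Adjoining the points of $F$ to the $x_i$ gives a set (1.4) containing $K$.

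(c) In (1.4), assume $x_i\ne0$ and put $\sigma^2=\sum\|x_i\|$. The operator $Se_i=\sigma\|x_i\|^{-1/2}x_i$ is Hilbert–Schmidt, and $Z\subset S(\bar B)$. Together with (b), this proves necessity.

Conversely, let $S$ be Hilbert–Schmidt and put $G=\sum g_iSe_i$, with independent standard Gaussian variables $g_i$. Then

$$\|S^*y\|=\sqrt{\pi/2}\ \mathbf E|\langle G,y\rangle|,\qquad \mathbf E\|G\|\le\|S\|_{HS}.$$

Hence $c(S(\bar B))\le\sqrt{\pi/2}\,\|S\|_{HS}$. Write $S$ as a series of finite rank operators with summable Hilbert–Schmidt norms, and apply (a). ∎

**COROLLARY 1B.** *A nonempty set $K\subset L^1[0,1]$ is admissible if and only if it is relatively compact and there is $g\in L^1$ with $|x|\le g$ for every $x\in K$. Consequently, the range of a Lipschitz path $u:[0,1]\to X$ is admissible in every separable Banach space. The admissible set $\{1_{[0,s]}\mid0\le s\le1\}\subset L^1$ lies in no set (1.4).*

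*Proof.* An admissible set is relatively compact by Theorem 1, and it has $c(K)<\infty$ by Lemma 2(b). Given $x_1,\dots,x_N\in K$, partition $[0,1]$ into sets $A_j$ on which $|x_j|$ is largest. Using $y_j=1_{A_j}\operatorname{sgn}x_j$ in (1.3) gives $\int\max_j|x_j|\le c(K)$. The supremum of $|x|$ over a countable dense subset of $K$ is then the required $g$.

Conversely, we may assume $g>0$. Take a finite $\varepsilon$-net $F\subset K$, and put $d\mu=(2g/\varepsilon)\,ds$ and $Ah=2gh$. Then $\|A\|=\varepsilon$. If $x\in K$, $v\in F$ and $\|x-v\|\le\varepsilon$, the function $h=(x-v)/(2g)$ satisfies both bounds in (2.2).

Admissibility is preserved by continuous affine maps. For a Lipschitz path $u$, the assignment $1_{[0,s]}\mapsto u(s)-u(0)$ extends to a bounded operator $L^1\to X$. This proves the second assertion.

For the third, suppose $\sum\|x_i\|_1<\infty$. By Egorov's theorem, $\sum|x_i|$ converges uniformly to a bounded function on some set $A$ of positive measure. The restriction of $Z$ to $A$ is then totally bounded in $L^\infty(A)$. But infinitely many of the functions $1_{[0,s]}$ have mutual distance one in that space. ∎

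The next two corollaries give the limits of [15, Corollary 2B] in Hilbert space, and of the local estimate in [15, Theorem 2] in Fréchet spaces.

**COROLLARY 1C** (Weak compactness). *A bounded operator $S$ on a separable Hilbert space $X$ is Hilbert–Schmidt if and only if the following holds. For every $T$, every finite-valued convex integrand $f$ summable on $X$, and every real $\alpha$, the set*

$$\{Su\mid u\in L^1(T;X),\ I_{f^*}(u)\le\alpha\} \tag{2.5}$$

*is relatively weakly compact in $L^1(T;X)$.*

*Proof.* Let $S$ be Hilbert–Schmidt. For $r>0$, let $k_r$ be a summable majorant of $|f|$ on $rS^*(\bar B)$. Fenchel's inequality gives

$$r\|Su(t)\|-2k_r(t)\le f^*(t,u(t))+f(t,0).$$

The right side is nonnegative, and its integral is at most $\alpha+\int f(t,0)\,dt$. So (2.5) lies within distance $O(1/r)$ of the set $\{v\mid\|v(t)\|\le2k_r(t)/r\}$.

The latter set is weakly compact, being a continuous linear image of a closed bounded convex subset of the Hilbert space $L^2(k_r\,dt;X)$. A set lying arbitrarily close to weakly compact sets is relatively weakly compact.

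If $S$ is not Hilbert–Schmidt, take an orthonormal basis $(e_j)$ and a nonnegative sequence $\lambda\in\ell^2$ with $\sum\lambda_j\|Se_j\|=\infty$. On the positive integers, let $f(j,x)=\lambda_j|\langle x,e_j\rangle|$. The finite truncations of $u(j)=\lambda_je_j$ show that (2.5) is unbounded for $\alpha=0$. ∎

**COROLLARY 1D.** *A separable Fréchet space $Y$ is nuclear if and only if every convex integrand summable on $Y$ satisfies (1.2) on some neighborhood of $0$.*

*Proof.* We use the criterion of [13, §4.1]. The space $Y$ is nuclear exactly when every open absolutely convex neighborhood $U$ of $0$ contains another, $V$, such that

$$\sum_j\sup_V|y_j|\le\sup_U\sum_j|y_j|$$

for all finite families in $Y^*$.

Suppose that $Y$ is nuclear. By Baire's theorem, choose $U$ on which $\varphi$ is bounded. The proofs of Lemmas 1(a) and 2(a) apply with $U$ in place of the ball. They give $m(V,U)\le2$, and hence (1.2) on $V$.

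Otherwise, take $U$ for which no $V$ exists, and a decreasing base of open absolutely convex neighborhoods $V_i\subset U$. The failure of the criterion for $2^{-i}V_i$ gives a finite family with $\sup_U\sum_j|y_{ij}|\le2^{-i}$ and $\sum_j\sup_{V_i}|y_{ij}|\ge1$. The integrand $|\langle x,y_{ij}\rangle|$, with counting measure, is a counterexample. ∎

## 3. Application to spaces of Hölder functions.

In this section $T=[0,1]^d$, with Lebesgue measure. For nonintegral $\alpha>0$, let $C^\alpha(T;X)$ be the Banach space of functions having continuous derivatives through order $l=\lfloor\alpha\rfloor$, those of order $l$ being Hölder continuous with exponent $\alpha-l$.

Recall that $X^*$ has *cotype* $r\in[2,\infty]$ if, for all finite families, the $\ell^r$ norm of $(\|y_i\|)_i$ is bounded by a fixed multiple of the average of $\|\sum\pm y_i\|$. Let $q$ be the infimum of these $r$. When $X$ is infinite-dimensional, the Maurey–Pisier theorem [11] provides, for every $N$, elements $y_1,\dots,y_N\in X^*$ with

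$$\|\lambda\|_q\le\Big\|\sum\lambda_iy_i\Big\|\le2\|\lambda\|_q\qquad(\lambda\in R^N). \tag{3.1}$$

**THEOREM 2.** *Let $X$ be separable and infinite-dimensional, and let $\alpha>0$ be nonintegral.*

(a) *If $\alpha>d(1-1/q)$, every $u\in C^\alpha(T;X)$ has admissible range. Moreover, $I_f$ is finite and continuous on $C^\alpha(T;X)$ for every convex integrand summable on $X$.*

(b) *If $\alpha\le d(1-1/q)$, there are $u\in C^\alpha(T;X)$ and an integrand $f$ summable on $X$ such that each $f(t,\cdot)$ is a continuous seminorm and $I_f(u)=+\infty$.*

*Proof.* (a) Choose a cotype $r$ of $X^*$ with $\alpha>d(1-1/r)$. For any $N$ vectors of norm at most one,

$$c(\{x_1,\dots,x_N\})\le CN^{1-1/r}. \tag{3.2}$$

Indeed, in (1.3) we may add together the functionals paired with the same point. The resulting $N$ functionals satisfy $\|\sum\pm y_i\|\le1$. Cotype and Hölder's inequality then give $\sum\|y_i\|\le CN^{1-1/r}$.

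Partition $T$ into dyadic cubes of side $2^{-j}$. On each cube, let $u_j$ be the Taylor polynomial of $u$ of degree $l$ at the center. Then $\sup\|u-u_j\|\le C2^{-j\alpha}$.

On a cube of side $2^{-j-1}$, the difference $u_{j+1}-u_j$ is a polynomial of degree at most $l$, bounded by $C2^{-j\alpha}$. After the cube is rescaled to unit size, its coefficients obey a bound of the same form. So the range $K_j$ of $u_{j+1}-u_j$ lies in the absolutely convex hull of at most $C2^{jd}$ vectors of norm at most $C2^{-j\alpha}$. By (3.2),

$$c(K_j)\le C2^{j[d(1-1/r)-\alpha]}.$$

Since $u(T)\subset u_0(T)+\sum K_j$, Corollary 1A(a) shows that $u(T)$ is admissible.

Thus $I_f$ and $I_{f^+}$ are finite convex functionals on $C^\alpha(T;X)$. The second is lower semicontinuous by Fatou's lemma, and hence continuous. Since it majorizes the first, the first is continuous too.

(b) Let $1/p+1/q=1$, so that $1\le p\le2$ and $\alpha p\le d$. Fix $n$. Index a family satisfying (3.1) by the dyadic cubes $Q$ of side $2^{-j}$, where $j=j(Q)$ runs from $0$ to $n-1$.

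The map $x\mapsto(\langle x,y_Q\rangle)_Q$ into $\ell^p_N$ has norm at most $2$, and its adjoint is bounded below by $1$. Hence there are vectors $x_Q$, biorthogonal to the $y_Q$, with $\|x_Q\|\le2$.

Let $h(t)=\operatorname{sgn}(t_1-\frac12)$ on $T$. Choose a smooth function $\psi$, compactly supported in the interior of $T$, with $\int\psi h=1$. Let $h_Q$ and $\psi_Q$ be their copies on $Q$, with unchanged amplitude and extended by zero. Put

$$v_n(t)=\sum_Q2^{-j\alpha}\psi_Q(t)x_Q,\qquad y(t)=\sum_Q2^{j\alpha}h_Q(t)y_Q.$$

The functions $v_n$ are bounded in $C^\alpha$. Indeed, the terms of level $j$ have disjoint supports, and their derivatives of order $i\le l+1$ are bounded by $C2^{j(i-\alpha)}$. These bounds are summable in $j$ when $i\le l$. With $\beta=\alpha-l\in(0,1)$, the increments of the derivatives of order $l$ are bounded by

$$C\sum_j2^{-j\beta}\min(1,2^j|s-t|)\le C'|s-t|^\beta.$$

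We also have

$$\Big\|\sum_Q\lambda_Qh_Q\Big\|_{L^p}\le\Big(\sum_Q|Q|\,|\lambda_Q|^p\Big)^{1/p}.$$

This follows by interpolation between the triangle inequality ($p=1$) and orthogonality ($p=2$). Since $|Q|2^{j\alpha p}\le1$, it gives $\int|\langle x,y(t)\rangle|\,dt\le2\|x\|$. On the other hand,

$$\int\langle v_n(t),y(t)\rangle\,dt=\sum_Q|Q|=n.$$

As $y$ is a step function, it follows that $c(v_n(T))\ge n/2$.

The function $u\mapsto c(u(T))$ is the supremum of a symmetric family of continuous linear functionals on $C^\alpha$. By the uniform boundedness principle, $c(u(T))=\infty$ for some $u\in C^\alpha$. Take $x_j=u(t_j)$ and $y_j$ from Lemma 2(b).

Choose neighborhoods $T_j$ of $t_j$ in $T$, of measure at most $2^{-j}$, on which $|\langle u(t),y_j\rangle|\ge|\langle x_j,y_j\rangle|-2^{-j}$. Delete from them the null set of points which belong to infinitely many $T_j$. Then

$$f(t,x)=\sum_j|T_j|^{-1}1_{T_j}(t)\,|\langle x,y_j\rangle|$$

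has the required properties. ∎

EXAMPLE. The critical exponent is $d/2$ for $\ell^2$, $c_0$ and $C[0,1]$. For $L^p[0,1]$, $1\le p<\infty$, it is $d\max(1/p,1/2)$. In Hilbert space it agrees with the exponent in Kolmogorov's continuity criterion with second moments; compare [6].

For $d=1$ and $0<\alpha\le1$, Theorem 2 and Corollary 1B give a complete answer in infinite dimensions. Pointwise summability forces finiteness on all $\alpha$-Hölder paths exactly when $\alpha=1$ or $\alpha>1-1/q$.

## 4. Failure of the linear criterion.

Grothendieck's theorem [4, Chapter 1] states that every bounded operator from $\ell^1$ to $\ell^2$ is absolutely summing, with summing norm at most $K_G$ times its norm. Thus

$$c(S(\bar B))\le K_G\|S\|\qquad\text{for every bounded }S:\ell^2\to c_0. \tag{4.1}$$

If $S$ is compact, it is a series of finite rank operators with summable norms. Then $S(\bar B)$ is admissible by Corollary 1A(a). One might expect the same of compact subsets of $S(\bar B)$ when $S$ is merely bounded. This is false.

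**THEOREM 3.** *There are a bounded operator $S:\ell^2\to c_0$ and a compact set $K\subset S(\bar B)$ which is not admissible.*

*Consequently, every separable Banach space $X$ containing an isomorphic copy of $c_0$ has a compact subset with the following properties. Estimate (1.2) holds on it for all positively homogeneous convex integrands summable on $X$, but it fails for some finite-valued convex integrand summable on $X$.*

We shall construct two finite sets of vectors which are nearly orthogonal to each other, although each looks Gaussian to polynomials of bounded degree. Their matrix of inner products has small entries, which gives compactness. A truncated Mehler kernel between the two sets nevertheless acts almost as a Markov kernel with correlation $1/2$. It supplies the affine functions which violate Theorem 1(b).

Let $\gamma$ be standard Gaussian measure on $R^N$. The idea of the next lemma, averaging independent vectors whose low moments are Gaussian, comes from Kane's pseudorandom generator [9]. The form needed here follows from Lindeberg's replacement argument. For the facts used about Hermite polynomials, see [8].

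**LEMMA 3.** *Given an integer $l\ge1$ and $\eta>0$, there is an integer $L$ with the following property. For every $N$, some probability measure $\pi$ on $R^N$ has at most $(N+1)^{4lL}$ points in its support, has the same moments as $\gamma$ through order $4l$, and satisfies*

$$\Big|\int\psi(H)\,d\pi-\int\psi(H)\,d\gamma\Big|\le\eta \tag{4.2}$$

*for every $1$-Lipschitz $\psi:R\to R$ and every polynomial $H$ of degree at most $l$ with $\|H\|_{L^2(\gamma)}\le1$.*

*Proof.* By Tchakaloff's theorem in the form [1], there is a probability measure $\pi_0$ which has the Gaussian moments through order $4l$ and is supported on at most $\binom{N+4l}{4l}\le(N+1)^{4l}$ points. Let $\pi$ be the law of $L^{-1/2}(V_1+\dots+V_L)$, with independent $V_i$ of law $\pi_0$. The assertions about support and moments follow.

By mollification, change $\psi$ uniformly by at most $\eta/4$ so that $|\psi'''|\le C\eta^{-2}$. Now replace the $V_i$ one at a time by Gaussian vectors. At a given step, write the normalized sum as $U+L^{-1/2}V$, where $V$ is the vector being replaced. Put

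$$\bar H(U)=\mathbf E\big[H(U+L^{-1/2}V)\mid U\big],\qquad \Delta=H(U+L^{-1/2}V)-\bar H(U).$$

Both $\bar H$ and $\mathbf E[\Delta^2\mid U]$ are the same for the two laws of $V$, and $\mathbf E[\Delta\mid U]=0$. Expand $\psi$ to second order about $\bar H(U)$. The change in $\mathbf E\psi(H)$ at this step is then at most $C\eta^{-2}$ times the sum of the two values of $\mathbf E|\Delta|^3$.

Since $\Delta^4$ has degree at most $4l$ in $(U,V)$, its expectation may be computed with all vectors Gaussian. In that case, let $H^{(i)}$ be the Hermite component of $H$ of degree $i$. Then

$$\mathbf E\Delta^2=\sum_{i\le l}\big(1-(1-1/L)^i\big)\|H^{(i)}\|_2^2\le l/L.$$

Gaussian hypercontractivity gives $\mathbf E\Delta^4\le9^l(l/L)^2$. Hence $\mathbf E|\Delta|^3\le C_lL^{-3/2}$ for either law of $V$. The total change over the $L$ steps is at most $C'_l\eta^{-2}L^{-1/2}$. This is below $\eta/2$ for large $L$, independently of $N$. ∎

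**LEMMA 4.** *For every $\eta\in(0,1)$ there are a finite set $\Omega$, an operator $S:\ell^2_N\to\ell^\infty(\Omega)$ of norm at most $4$, and finite families of points $x_j\in S(\bar B)$ and affine functions $a_j$ on $\ell^\infty(\Omega)$, such that*

$$\|x_j\|_\infty\le\eta,\qquad \sum_ja_j(x_j)\ge\tfrac18,\qquad \sum_ja_j^+(g)\le\eta\ \text{ whenever }\|g\|_\infty\le\tfrac14. \tag{4.3}$$

*Proof.* Choose $l\ge1$ with $2^{-l}\le\eta$. Let $\pi$ be given by Lemma 3, with $N$ large, and let $\Omega$ be its support. The normalized Hermite polynomials $H_\beta$, $|\beta|\le l$, are orthonormal for both $\pi$ and $\gamma$. For a function $g$ on $\Omega$, define a polynomial on $R^N$ by

$$Pg=\sum_{|\beta|\le l}2^{-|\beta|}\Big(\int gH_\beta\,d\pi\Big)H_\beta.$$

Bessel's inequality gives

$$\|Pg\|_{L^2(\gamma)}\le\|g\|_{L^2(\pi)}. \tag{4.4}$$

We first show that

$$\int(Pg-1)^+\,d\gamma\le2\eta\qquad\text{if }\|g\|_\infty\le1. \tag{4.5}$$

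By (4.2) and homogeneity, every polynomial $H$ of degree at most $l$ satisfies

$$\int gH\,d\pi\le\int|H|\,d\pi\le\|H\|_{L^1(\gamma)}+\eta\|H\|_{L^2(\gamma)}.$$

The Hahn–Banach theorem therefore gives functions $g_1,g_2$ on $R^N$, with $|g_1|\le1$ and $\|g_2\|_{L^2(\gamma)}\le\eta$, such that $\int gH\,d\pi=\int(g_1+g_2)H\,d\gamma$ for all these $H$.

Let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto these polynomials. Let $M$ be the Ornstein–Uhlenbeck operator given by $MH_\beta=2^{-|\beta|}H_\beta$. Then

$$Pg=Mg_1+M\Pi g_2-M(1-\Pi)g_1.$$

Since $M$ is a Markov operator, $|Mg_1|\le1$. The other two terms have $L^2(\gamma)$ norms at most $\eta$ and $2^{-l-1}$. This proves (4.5).

Next choose an orthogonal transformation $\Theta$ such that

$$|\langle\Theta w,z\rangle|\le\tfrac\eta4|w|\,|z|\qquad(w,z\in\Omega). \tag{4.6}$$

For a uniformly random $\Theta$, the spherical cap estimate bounds the probability that (4.6) fails by $2|\Omega|^2e^{-N\eta^2/32}$. This is less than one for large $N$, because $|\Omega|$ grows only polynomially.

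Put $\tilde z=z$ if $|z|\le2\sqrt N$, and $\tilde z=0$ otherwise. Index the families by $w\in\Omega$, and define

$$(S\xi)(z)=\frac{2\langle\xi,\tilde z\rangle}{\sqrt N},\qquad x_w(z)=\frac{\langle\Theta\tilde w,\tilde z\rangle}{N},\qquad a_w(g)=\pi(\{w\})\Big[(Pg)(\Theta w)-\frac14\Big].$$

Then $\|S\|\le4$ and $x_w=S\big(\Theta\tilde w/(2\sqrt N)\big)\in S(\bar B)$. The first inequality of (4.3) follows from (4.6).

Let $\|g\|_\infty\le\frac14$. By (4.4) and the rotation invariance of $\gamma$, estimate (4.2) applies to the polynomial $P(4g)\circ\Theta$. Together with (4.5), it gives

$$\sum_wa_w^+(g)=\frac14\int\big(P(4g)\circ\Theta-1\big)^+\,d\pi\le\frac{3\eta}4.$$

This proves the third inequality.

For the second, consider the bilinear form

$$b(h,g)=\int h(w)\,(Pg)(\Theta w)\,d\pi(w).$$

By (4.4) and the matching of moments, it has norm at most one on $L^2(\pi)\times L^2(\pi)$. Regarding coordinates as functions on $\Omega$, we have

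$$\sum_wa_w(x_w)=\frac1N\sum_{i=1}^Nb\big((\Theta\tilde w)_i,\tilde z_i\big)-\frac14. \tag{4.7}$$

Without the tildes, the average in (4.7) would equal $\frac12$, since $Pz_i=z_i/2$ and $\int|w|^2\,d\pi=N$. By the Cauchy–Schwarz inequality, inserting the tildes changes it by at most $2\sqrt\kappa$, where

$$\kappa=\frac1N\int|z-\tilde z|^2\,d\pi\le\int\Big(\frac{|z|^2}N-1\Big)^2d\pi=\frac2N.$$

Here we used $s\le(s-1)^2$ for $s>4$, and the matching of fourth moments. For large $N$, (4.7) is therefore at least $\frac18$. ∎

*Proof of Theorem 3.* Apply Lemma 4 with $\eta=2^{-i}$, $i\ge1$, obtaining $\Omega_i$, $S_i$, $x_{ij}$ and $a_{ij}$. Identify $c_0$ with the $c_0$-sum of the spaces $\ell^\infty(\Omega_i)$. Regard $x_{ij}$ as a vector supported in the $i$th block, and $a_{ij}$ as a function of that block.

The direct sum $S$ of the $S_i$ maps $\ell^2$ into $c_0$ with norm at most $4$. The set

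$$K=\{0\}\cup\{x_{ij}\}$$

lies in $S(\bar B)$. It is compact, because each block contributes finitely many points, of norm at most $2^{-i}$.

For any $g\in c_0$, all but finitely many blocks of $g$ have norm at most $\frac14$. Hence (4.3) gives

$$\sum_{i,j}a_{ij}^+(g)<\infty\quad\text{for every }g\in c_0,\qquad \sum_{i,j}a_{ij}^+(x_{ij})=\infty.$$

Thus the integrand $a_{ij}^+$, with counting measure, is summable on $c_0$ and has no summable majorant on $K$.

If a separable space $X$ contains a copy of $c_0$, that copy is complemented, by Sobczyk's theorem [18]. Composing the integrand with a projection gives a counterexample on $X$. By (4.1), $c(K)$ is finite in $c_0$, and hence also in $X$. Lemma 2(a) then gives the assertion about positively homogeneous integrands. ∎
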